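# Random Loop Sizes Make Descent Ascent Converge on the Unregularized Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a model to $n$ data points with an optimal transport loss is a min-max problem. It is usually solved by Epoch Stochastic Gradient Descent Ascent (ESGDA), which makes a fixed number of ascent steps before each descent step. Randomized SGDA (RSGDA) replaces this loop by a coin toss, and was introduced to simplify the analysis. Its guarantees require an entropic regularization $\lambda>0$ and are exponential in $n/\lambda$. We show that the regularization can be dropped, and that the coin toss then matters. For every $\lambda\ge0$, RSGDA finds a nearly $\epsilon$-stationary point with $O(n^3\epsilon^{-4})$ samples, although at $\lambda=0$ the objective need not be smooth, weakly convex or strongly concave. For a smooth generator with Gaussian or uniform latent variables, $O(n\epsilon^{-4})$ samples suffice. In both cases the number of descent steps is $O(\epsilon^{-4})$, independently of $n$. In contrast, for every fixed loop size $m\geq 2$, there is a problem with two data points on which ESGDA stalls forever at non-stationary points, with arbitrarily small and well separated step sizes.

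## 1 Introduction

**Transport losses in ML.** Let $\gamma$ be a distribution on a space $\mathcal Z$ from which we can sample, and let $\nu\in\mathbb R^n$, $n\ge2$, be a probability vector with positive entries. Let $c_j(\theta,z)$ be the cost of matching $z$ with the $j$-th data point. For a generator $f_\theta$ and data $y_1,\dots,y_n$, a typical choice is $c_j(\theta,z)=\|f_\theta(z)-y_j\|^2$. We want to minimize over $\theta\in\mathbb R^d$ the loss
$$\phi(\theta)=\min_{\pi\in\Pi(\gamma,\nu)}\ \mathbb E_{(z,j)\sim\pi}[c_j(\theta,z)]+\lambda\,\mathrm{KL}(\pi\,|\,\gamma\otimes\nu),$$
where $\Pi(\gamma,\nu)$ is the set of couplings. This is the Wasserstein loss if $\lambda=0$ and the Sinkhorn loss if $\lambda>0$. By duality (Genevay et al., 2016; Peyré and Cuturi, 2019),
$$\phi(\theta)=\max_{v\in\mathbb R^n}F(\theta,v),\qquad F(\theta,v)=\mathbb E_{z\sim\gamma}\big[\operatorname{smin}(c(\theta,z)-v)\big]+\langle\nu,v\rangle. \tag{1}$$
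Here $\operatorname{smin}(x)=-\lambda\log\sum_j\nu_je^{-x_j/\lambda}$ for $\lambda>0$, and $\operatorname{smin}(x)=\min_jx_j$ for $\lambda=0$.

**Descent ascent algorithms.** The usual approach to (1) alternates a loop of stochastic ascent steps on $v$ with an update of $\theta$ (Chen et al., 2019; Houdard et al., 2021). Sebbouh, Cuturi and Peyré (2021) asked how the loop size and the two step sizes should be chosen. To make the question tractable they introduced RSGDA, whose loop size is geometric, and they reported that it behaves like the fixed loop in experiments.

**The role of regularization.** Their analysis, like that of Sanjabi et al. (2018), relies on $\lambda>0$. They prove that $F$ is smooth and strongly concave in $v$, but with a modulus of order $\exp(-\Theta(n/\lambda))$. The step sizes and loop sizes that follow are therefore unusable. At $\lambda=0$ the approach breaks down: Houdard et al. (2021) show that $F(\cdot,v)$ can be non-differentiable at $\theta$ for every $\theta$ and every optimal $v$. They also observe that training fails to converge on such an example, and they propose regularization as the remedy.

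**Contributions.** We show that a random loop size is enough.

1. RSGDA converges at the rate $O(\epsilon^{-4})$ for every $\lambda\ge0$ and every $\gamma$, with one sample per step. The constant is of order $n^3$ and does not depend on $\lambda$ (Thm. 3.1, Cor. 3.3). We also obtain almost sure rates (Cor. 3.2).
2. When $\gamma$ is a Gaussian or a compactly supported log-concave law and the costs are smooth in $z$, the factor $n^3$ becomes $n$. The generated distribution need not have a density.
3. The convergence result is false for ESGDA with any fixed loop size $m\ge2$ (Thm. 3.4).
4. For general $\gamma$, a timescale ratio of order $n^3$ is needed to keep global minimizers stable (Prop. 3.5).

## 2 Background

### 2.1 Assumptions

**Costs.** The following assumption is in force throughout.

**Assumption 2.1.** Each $c_j$ takes values in $[0,C]$, is measurable in $z$ and is differentiable in $\theta$ with $\|\nabla_\theta c_j\|\le G$. The function $\theta\mapsto c_j(\theta,z)-\frac\ell2\|\theta\|^2$ is concave.

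The last condition holds for $\ell$-smooth costs. Evaluating $c_j\geq 0$ at $\theta-\nabla_\theta c_j/\ell$ gives $\|\nabla_\theta c_j\|^2\le2\ell C$, so we always take $0<G^2\le2\ell C$.

**Latent distribution.** The next assumption is optional, and only improves the dependence on $n$.

**Assumption 2.2.** The set $\mathcal Z\subseteq\mathbb R^q$ is convex. The law $\gamma$ has a density on $\mathcal Z$ proportional to $\exp(W(z)-U(z)-\|z\|^2/(2R^2))$, with $U$ convex and $0\le W\le1$. For some $\beta\ge 0$, each function $c_j(\theta,z)-\frac\ell2\|\theta\|^2-\frac\beta2\|z\|^2$ is concave on $\mathbb R^d\times\mathcal Z$.

The condition on $\gamma$ covers $\mathcal N(0,R^2I)$ and every log-concave density supported in the centered ball of radius $R$.

We treat two settings, each with a feasible set $\mathcal V$ for $v$ and a constant $K\geq G$.

- **General setting.** Only Assumption 2.1 holds. We set $\mathcal V=\mathbb R^n$ and $K^2=n^3G^2/3$.
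- **Log-concave setting.** Both assumptions hold. We set
$$\mathcal V=\Big\{v:\ \sum_jv_j=0,\ \max_jv_j-\min_jv_j\le C\Big\},\qquad K^2=\frac{c_0\,\ell M}{\min_j\nu_j},$$
where $M=C+\beta R^2+\lambda$ and $c_0\geq 1$ is an absolute constant fixed in Appendix B.

### 2.2 Review of Descent Ascent Methods for Transport Losses

**Definitions.** The map $\operatorname{smin}$ is concave and monotone, and it commutes with the addition of constants. Hence $F(\theta,v)-\frac\ell2\|\theta\|^2$ is jointly concave, and $\phi-\frac\ell2\|\cdot\|^2$ is concave. Since $\phi$ may be nonsmooth, we use the near-stationarity criterion of Davis and Drusvyatskiy (2019), with the envelope taken from above:
$$\hat\theta=\operatorname*{argmax}_{\theta'}\big\{\phi(\theta')-4\ell\|\theta'-\theta\|^2\big\},\qquad\mathcal G(\theta)=8\ell(\hat\theta-\theta).$$
The maximized function is $7\ell$-strongly concave, and $\theta\mapsto\hat\theta$ is $\frac87$-Lipschitz. Moreover $\mathcal G(\theta)$ lies in the Clarke subdifferential $\partial\phi(\hat\theta)$.

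We call $\theta$ *nearly $\epsilon$-stationary* if $\|\mathcal G(\theta)\|\le\epsilon$. It is then within $\epsilon/(8\ell)$ of a point with a subgradient of norm at most $\epsilon$. If $\phi$ happens to be $L$-smooth, then
$$\|\nabla\phi(\theta)\|\le\big(1+\tfrac L{8\ell}\big)\|\mathcal G(\theta)\|. \tag{2}$$

**Stochastic gradients.** Given $(\theta,v,z)$, define a probability vector $w$ as follows. If $\lambda>0$, let $w_j\propto\nu_j\exp((v_j-c_j(\theta,z))/\lambda)$. If $\lambda=0$, let $w$ put all its mass on the largest index that minimizes $c_j(\theta,z)-v_j$. Set
$$g(\theta,v;z)=\sum_jw_j\nabla_\theta c_j(\theta,z),\qquad h(\theta,v;z)=\nu-w,$$
so that $\|g\|\le G$ and $\|h\|^2\le2$. Let $g(\theta,v)$ and $h(\theta,v)$ be their expectations over $z$. Since $w$ is a supergradient of $\operatorname{smin}$, for all $(\theta',v')$ we have
$$F(\theta',v')\le F(\theta,v)+\langle g(\theta,v),\theta'-\theta\rangle+\langle h(\theta,v),v'-v\rangle+\tfrac\ell2\|\theta'-\theta\|^2. \tag{3}$$
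Finally, $\min_j x_j\le\operatorname{smin}(x)\le\langle\nu,x\rangle$ gives $F(\theta,0)\ge0$ and $F\le C$. Thus $0\le\phi\le C$.

**ESGDA and RSGDA.** Both algorithms start from some $\theta_0$ and from $v_0=0$. In round $k$, ESGDA makes $m$ ascent steps of size $\eta_k$ along $h$ and then one descent step of size $\alpha_k$ along $-g$. Each step uses a fresh sample. RSGDA lets a coin choose the type of each step.

> **Algorithm 1: RSGDA** (Sebbouh, Cuturi and Peyré, 2021)
>
> For $k=0,1,\dots$, draw $z_k\sim\gamma$ and toss an independent coin.
>
> - With probability $p$, set $\theta_{k+1}=\theta_k-\alpha_kg(\theta_k,v_k;z_k)$ and $v_{k+1}=v_k$.
> - Otherwise, set $\theta_{k+1}=\theta_k$ and $v_{k+1}=\Pi_{\mathcal V}\big(v_k+\eta_kh(\theta_k,v_k;z_k)\big)$.

The mean loop size is $(1-p)/p$. In the general setting there is no projection.

**Known rates.** For smooth nonconvex-strongly concave problems with condition number $\kappa$, Lin et al. (2020) proved an $O(\kappa^3\epsilon^{-4})$ bound for SGDA with large batches. X. Zhang et al. (2022) reach $O(\kappa\epsilon^{-4})$ with a proximal method, and this is optimal for the class (Zhou, 2026; S. Zhang et al., 2026). On problem (1), these bounds inherit the exponential condition number.

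One can instead treat (1) as merely concave in $v$. The optimal rate for that class is $\epsilon^{-6}$ (X. Zhang et al., 2022; Wu et al., 2026), with constants that diverge here as $\lambda\to0$. At $\lambda=0$, the function $F(\cdot,v)$ can have concave kinks, so results that assume weak convexity do not apply. Shi and Luo (2026) handle nonsmooth nonconvex-concave problems with other algorithms, based on smoothing the objective. We know of no earlier rate for plain descent ascent on (1) at $\lambda=0$.

**Ideas we borrow.** Averaging the models (3) along the trajectory is in the spirit of estimate sequences (Nesterov, 2004). Lemma B.1 uses an exchange argument of the kind behind proximity theorems in linear programming and discrete convexity (Cook et al., 1986; Murota, 2003). The use of the Brascamp–Lieb and Prékopa–Leindler inequalities to get strong concavity of the transport dual is due to Delalande and Mérigot (2023), Delalande (2022) and Chizat et al. (2024). Lemma B.2 applies their argument in the latent space, jointly in $(\theta,v)$.

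## 3 RSGDA without Regularization

Our rates all follow from one inequality.

**Theorem 3.1.** Let $\lambda\ge0$ and $p\in(0,1)$, and consider Algorithm 1 in either setting. Suppose that the step sizes are deterministic and positive, that $p\alpha_k\le1/(32\ell)$, and that the timescale ratio
$$\tau=\frac{(1-p)\eta_k}{p\,\alpha_k}$$
does not depend on $k$ and satisfies $\tau\ge480K^2$. Then, for every $T\geq 1$,
$$\sum_{k<T}p\alpha_k\,\mathbb E\|\mathcal G(\theta_k)\|^2\le16C+256\,\ell\sum_{k<T}p\alpha_k\big(G^2\alpha_k+6\eta_k\big). \tag{4}$$

This has the same form as the classical bound for SGD on an $\ell$-smooth function. The required ratio does not depend on the target accuracy.

Standard analyses show that $g(\theta_k,v_k)$ approaches $\nabla\phi(\theta_k)$. At $\lambda=0$ this can fail at every iteration, because $g(\theta,\cdot)$ may jump at the optimal potential. We instead average (3) over the recent iterates. This gives an upper model of $\phi$ whose error depends on how far $v$ has recently moved. A second use of (3) bounds the motion of $v$ by the motion of $\theta$.

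**Almost sure convergence rates.** With decreasing step sizes we obtain small-$o$ rates, like those of Sebbouh, Gower and Defazio (2021) for SGD.

**Corollary 3.2.** In the setting of Thm. 3.1, suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely,
$$\min_{t<k}\|\mathcal G(\theta_t)\|^2=o\Big(1\Big/\sum_{t<k}\alpha_t\Big),\qquad\mathcal G(\theta_k)\to0,$$
and every limit point $\theta$ of $(\theta_k)$ satisfies $0\in\partial\phi(\theta)$. For $\alpha_k\propto(k+1)^{-a}$ with $a\in(\frac12,1)$, the rate is $o(k^{a-1})$.

**Convergence rates in expectation.** With constant step sizes we obtain a complexity bound and a range of good loop sizes.

**Corollary 3.3.** Let $0<\epsilon\le G$ and $p_*=(1+2880K^2/G^2)^{-1}$. For $p\in[p_*,\frac12]$, choose
$$\eta=\frac{\epsilon^2}{4608\,\ell},\qquad\alpha=\frac{(1-p)\,\eta}{480K^2p},\qquad T=\Big\lceil\frac{48C}{p\alpha\epsilon^2}\Big\rceil=O\Big(\frac{\ell CK^2}{\epsilon^4}\Big).$$
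Then $\frac1T\sum_{k<T}\mathbb E\|\mathcal G(\theta_k)\|^2\le\epsilon^2$. For $p=p_*$, the expected number of descent steps is $O(\ell CG^2\epsilon^{-4})$.

For uniform $\nu$ and $p=p_*$, this gives the following orders of magnitude.

| Setting | Mean loop size | Descent steps | Total samples |
|---|---|---|---|
| General | $n^3$ | $\ell CG^2\epsilon^{-4}$ | $n^3\,\ell CG^2\epsilon^{-4}$ |
| Log-concave | $n\,\ell M/G^2$ | $\ell CG^2\epsilon^{-4}$ | $n\,\ell^2CM\epsilon^{-4}$ |

The number of descent steps matches the usual bound for SGD given an exact transport plan at every iteration.

### 3.1 Fixed loop sizes

Thm. 3.1 has no counterpart for ESGDA. As in Houdard et al. (2021), our example has two data points and a generator that outputs a single point. Fix $m\ge2$ and $\sigma\in(0,1]$. Let $\lambda=0$, $d=1$, $n=2$, and
$$c_1(\theta)=\sigma(1-\cos\theta),\qquad c_2(\theta)=\sigma(1-\sin\theta),\qquad\nu_1=\lceil m/2\rceil/m. \tag{5}$$
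These are rescaled squared distances from $(\cos\theta,\sin\theta)$ to $(1,0)$ and $(0,1)$. Assumption 2.1 holds with $\ell=G=1$ and $C=2$. The loss $\phi=\nu_1c_1+\nu_2c_2$ is analytic.

**Theorem 3.4.** Run ESGDA with loop size $m$ on (5), from $\theta_0=\pi/2$. Suppose that, for all $k$,
$$\eta_0\le\sigma/4,\qquad\tfrac56\eta_k\le\eta_{k+1}\le\eta_k,\qquad0<\sigma^2\alpha_k\le\eta_k/5.$$
Then, for all $k$,
$$|\theta_k-\theta_0|\le2\eta_0/\sigma,\qquad\phi'(\theta_k)\ge\sigma/4,\qquad|\mathcal G(\theta_k)|\ge2\sigma/9.$$

This has two consequences.

**(a) The two algorithms differ under identical step sizes.** Take $\sigma=1$, $\eta_k=\frac14(1+k/5)^{-3/4}$ and $\alpha_k=\eta_k/640$. ESGDA never gets near a stationary point. RSGDA with $p=1/(m+1)$ has the same mean loop size, and Cor. 3.2 and (2) give $\phi'(\theta_k)\to0$ almost surely.

**(b) A fixed loop must grow with the accuracy.** With $\sigma=(5m)^{-1/2}$, the last condition becomes $\alpha_k\le m\eta_k$, which covers every timescale ratio of at least one. With small step sizes in this range, ESGDA cannot guarantee accuracy $\epsilon$ unless $m=\Omega(\epsilon^{-2})$.

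The cause is aliasing. The ascent iterates run through a cycle, and a fixed loop always stops at the same phase of it. The coin is independent of the state, so both types of step see the same distribution of states. This is the principle that Poisson arrivals see time averages (Wolff, 1982).

Simultaneous updates have the same property, and the proof of Thm. 3.1 covers them once $p$ and $1-p$ are both replaced by $1$. They do, however, pay for one descent step per ascent step.

### 3.2 The size of the timescale ratio

In the general setting, Thm. 3.1 asks for $\tau\ge160\,n^3G^2$. For small step sizes, the mean dynamics of RSGDA are
$$\dot\theta=-g(\theta,v),\qquad\dot v=\tau\,h(\theta,v). \tag{6}$$

**Proposition 3.5.** Let $n\ge2$ and $0<\tau<(n^3-n)/12$. There is an instance with $\lambda=0$ and $d=\ell=G=1$ such that a nondegenerate global minimizer of $\phi$, paired with an optimal potential, is a linearly unstable equilibrium of (6).

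## 4 Applications

**Generative models.** Let $c_j(\theta,z)=\|f_\theta(z)-y_j\|^2$, with $\nu$ uniform and $z$ either Gaussian or uniform on a convex body. Suppose that $f$ and its first two derivatives in $(\theta,z)$ are bounded. Then both assumptions hold. By Cor. 3.3, RSGDA reaches near-stationarity for the exact Wasserstein loss with $O(\epsilon^{-4})$ samples per data point. This remains true when the generated distribution lies on a low-dimensional set or collapses to a point during training.

**Matching point clouds.** In the single-cell problem of Sebbouh, Cuturi and Peyré (2021), $\gamma$ is an empirical measure and $c_j(\theta,z)=\|z-f_\theta(y_j)\|^2$. At $\lambda=0$, the function $F(\theta,\cdot)$ is then piecewise linear. The general setting still applies when $f$ and its first two derivatives in $\theta$ are bounded.

**Learning with a Sinkhorn loss.** For $\lambda>0$ we can control the true gradient at the iterates. The dependence on $n$ and $1/\lambda$ is polynomial.

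**Corollary 4.1.** Let $\lambda>0$, let the costs be $\ell$-smooth in $\theta$, and put $L=\ell+G^2/\lambda$. Run RSGDA as in Cor. 3.3, with $L$ in place of $\ell$. Then $\frac1T\sum_{k<T}\mathbb E\|\nabla\phi(\theta_k)\|^2\le2\epsilon^2$. In the general setting, $T=O(n^3LCG^2\epsilon^{-4})$. In the log-concave setting with uniform $\nu$, $T=O(nL^2CM\epsilon^{-4})$.

**Conclusion.** Descent ascent on a semi-discrete transport loss reaches the $\epsilon^{-4}$ rate of SGD without regularization when its loop size is geometric. With a fixed loop size $m\ge2$ it can fail. Our guarantees concern stationarity and say nothing about global optimality. We have not proved an oracle lower bound, and strict alternation ($m=1$) remains open.

# APPENDIX

- Appendix A proves the convergence results from one structural fact, Lemma A.1.
- Appendix B proves that lemma in both settings.
- Appendix C proves Thm. 3.4 and Prop. 3.5.

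## A Proofs of the convergence results

### A.1 Notation and preliminaries

Set $s_k=8\ell p\alpha_k\le\frac14$ and $b=8\ell/\tau$, so that $s_k=b(1-p)\eta_k$. Write $g_k=g(\theta_k,v_k)$, $h_k=h(\theta_k,v_k)$, $F_k=F(\theta_k,v_k)$ and $\phi_k=\phi(\theta_k)$. Let $\chi_k$ be the indicator of a descent step, and define the noises $\xi_k,\zeta_k$ by
$$g_k+\xi_k=\frac{\chi_k}p\,g(\theta_k,v_k;z_k),\qquad h_k+\zeta_k=\frac{1-\chi_k}{1-p}\,h(\theta_k,v_k;z_k).$$
Algorithm 1 then reads
$$\theta_{k+1}=\theta_k-\frac{s_k}{8\ell}(g_k+\xi_k),\qquad v_{k+1}=\Pi_{\mathcal V}\Big(v_k+\frac{s_k}b(h_k+\zeta_k)\Big). \tag{7}$$
Conditionally on the past, both noises have mean zero. The conditional second moments of $\xi_k$ and $g_k+\xi_k$ are at most $G^2/p$. Those of $\zeta_k$ and $h_k+\zeta_k$ are at most $2/(1-p)$. The iterates are bounded on finite horizons, so all expectations below are finite.

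**Moving averages.** We add an artificial index $-1$, with
$$(\theta_{-1},v_{-1})=(\theta_0,0),\quad F_{-1}=F_0,\quad\phi_{-1}=2C,\quad g_{-1}=\xi_{-1}=0,\quad h_{-1}=\zeta_{-1}=0.$$
For a sequence $(x_t)_{t\ge-1}$, define
$$\bar x_0=x_{-1},\qquad\bar x_{k+1}=(1-s_k)\bar x_k+s_kx_k.$$
Thus $\bar x_k$ is a convex combination of $x_{-1},\dots,x_{k-1}$. We also write it as $\mathsf A_k[x_t]$, the average being over $t$. By induction on $k$,
$$\text{if }f_{-1}=f_0,\ \ x_{-1}=0\ \text{ and }\ x_t\le\frac{f_t-f_{t+1}}{s_t}\ \ (t\ge0),\quad\text{then}\quad\bar x_k\le\bar f_k-f_k. \tag{8}$$
Let $\operatorname{Cov}_k(x,y)=\mathsf A_k[\langle x_t,y_t\rangle]-\langle\bar x_k,\bar y_k\rangle$. It vanishes at $k=0$ and satisfies
$$\operatorname{Cov}_{k+1}(x,y)=(1-s_k)\operatorname{Cov}_k(x,y)+s_k(1-s_k)\langle x_k-\bar x_k,y_k-\bar y_k\rangle. \tag{9}$$
We measure recent motion by $\tilde\theta_k=\theta_k-\bar\theta_k$, $\tilde v_k=v_k-\bar v_k$, and
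$$P_k=\mathsf A_k\|\theta_k-\theta_t\|^2\ge\|\tilde\theta_k\|^2,\qquad Q_k=\mathsf A_k\|v_k-v_t\|^2\ge\|\tilde v_k\|^2.$$

**Summation.** Fix $T$. For a real random sequence $(X_k)$, define the positive linear functional
$$\mathsf S[X]=\sum_{k<T}s_k\mathbb EX_k+\mathbb EX_T=\mathbb EX_0+\sum_{k<T}\mathbb E\big[X_{k+1}-(1-s_k)X_k\big]. \tag{10}$$
In particular, $\mathsf S[\bar x]=\mathbb E x_{-1}+\sum_{k<T}s_k\mathbb Ex_k$. Put
$$N_\theta=G^2\sum_{k<T}s_k\alpha_k,\qquad N_v=2\sum_{k<T}s_k\eta_k.$$
We have $\mathbb E\|\bar\xi_{k+1}\|^2\le(1-s_k)\mathbb E\|\bar\xi_k\|^2+s_k^2G^2/p$, and likewise for $\zeta$. Hence (10) gives
$$\mathsf S[\|\bar\xi\|^2]\le8\ell N_\theta,\qquad\mathsf S[\|\bar\zeta\|^2]\le bN_v. \tag{11}$$
Since $\mathbb E\langle\xi_k,\tilde\theta_k\rangle=\mathbb E\langle\zeta_k,\tilde v_k\rangle=0$, (9) and (10) give
$$\mathsf S[\operatorname{Cov}(v,v)]\le\mathsf S[\|\tilde v\|^2],\quad\mathsf S[\operatorname{Cov}(\xi,\theta)]\le\mathsf S[\|\bar\xi\|\sqrt P],\quad\mathsf S[\operatorname{Cov}(\zeta,v)]\le\mathsf S[\|\bar\zeta\|\sqrt Q]. \tag{12}$$

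The next lemma holds along every trajectory.

**Lemma A.1.** Let $k\ge0$ and $\theta'\in\mathbb R^d$, and put $\rho^2=\mathsf A_k\|\theta'-\theta_t\|^2$. For $v'\in\mathcal V$ and $t\ge-1$, define
$$D_t=\phi_t+\langle g_t,\theta'-\theta_t\rangle+\langle h_t,v'-v_t\rangle+\tfrac\ell2\|\theta'-\theta_t\|^2-\phi(\theta').$$
In either setting, there exists $v'\in\mathcal V$ such that
$$\|v'-\bar v_k\|^2\le K^2\big(\rho^2+2\bar D_k/\ell\big).$$

### A.2 Proof of Theorem 3.1

**Step 1: the motion of $v$ is controlled by that of $\theta$.** Let $\Delta=\theta_{k+1}-\theta_k$. Expanding the squares,
$$P_{k+1}-(1-s_k)P_k=2(1-s_k)\langle\Delta,\tilde\theta_k\rangle+\|\Delta\|^2\ge2\langle\Delta,\tilde\theta_k\rangle-s_k^2P_k.$$
Now let $\Delta=\frac{s_k}b(h_k+\zeta_k)$. All the $v_t$ lie in $\mathcal V$ and the projection is nonexpansive, so
$$Q_{k+1}-(1-s_k)Q_k\le2(1-s_k)\langle\Delta,\tilde v_k\rangle+\|\Delta\|^2\le2\langle\Delta,\tilde v_k\rangle+2\|\Delta\|^2+s_k^2Q_k.$$
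We insert these bounds in (10), using $P_0=Q_0=0$ and $s_k\le\frac14$:
$$10\ell\,\mathsf S[P]\ge-2\sum_{k<T}s_k\mathbb E\langle g_k,\tilde\theta_k\rangle,\qquad\tfrac34b\,\mathsf S[Q]\le2\sum_{k<T}s_k\mathbb E\langle h_k,\tilde v_k\rangle+2N_v.$$
Next, apply (3) with base point $(\theta_k,v_k)$ and target $(\theta_t,v_t)$, and average over $t$:
$$\langle g_k,\tilde\theta_k\rangle+\langle h_k,\tilde v_k\rangle\le F_k-\bar F_k+\tfrac\ell2P_k.$$
We have $\sum_{k<T}s_k(F_k-\bar F_k)=\bar F_T-F_0\le C$. Combining the last two displays gives $\frac34b\,\mathsf S[Q]\le11\ell\,\mathsf S[P]+2C+2N_v$. Therefore
$$b\,\mathsf S[Q]\le15\ell\,\mathsf S[P]+3C+3N_v. \tag{13}$$

**Step 2: a pathwise inequality.** Fix $k$. Let $\theta'=\hat\theta_k$ and $\delta_k=\|\hat\theta_k-\theta_k\|$, and take $\rho$ and $v'$ from Lemma A.1. By the definition of $D_t$,
$$\phi(\theta')+\bar D_k=\bar\phi_k+\mathsf A_k\langle g_t,\theta'-\theta_t\rangle+\mathsf A_k\langle h_t,v'-v_t\rangle+\tfrac\ell2\rho^2. \tag{14}$$

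For the descent term, (7) gives, for $t\ge0$,
$$\langle g_t+\xi_t,\theta'-\theta_t\rangle\le\frac{4\ell}{s_t}\big(\|\theta'-\theta_{t+1}\|^2-\|\theta'-\theta_t\|^2\big).$$
Also, $\mathsf A_k\langle\xi_t,\theta'-\theta_t\rangle=\langle\bar\xi_k,\theta'-\bar\theta_k\rangle-\operatorname{Cov}_k(\xi,\theta)$ and $\|\theta'-\bar\theta_k\|\le\rho$. By (8),
$$\mathsf A_k\langle g_t,\theta'-\theta_t\rangle\le4\ell(\delta_k^2-\rho^2)+\|\bar\xi_k\|\rho+\operatorname{Cov}_k(\xi,\theta). \tag{15}$$

For the ascent term, let $e_t=s_t\|h_t+\zeta_t\|^2/(2b)$ and $e_{-1}=0$. Since $v'\in\mathcal V$, (7) gives
$$\langle h_t+\zeta_t,v'-v_t\rangle-e_t\le\frac b{2s_t}\big(\|v'-v_t\|^2-\|v'-v_{t+1}\|^2\big).$$
We apply (8), together with the identity
$$\mathsf A_k\|v'-v_t\|^2-\|v'-v_k\|^2=2\langle\tilde v_k,v'-\bar v_k\rangle+\operatorname{Cov}_k(v,v)-\|\tilde v_k\|^2.$$
With $H_k=b\tilde v_k-\bar\zeta_k$, this yields
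$$\mathsf A_k\langle h_t,v'-v_t\rangle\le\langle H_k,v'-\bar v_k\rangle+\tfrac b2\big(\operatorname{Cov}_k(v,v)-\|\tilde v_k\|^2\big)+\operatorname{Cov}_k(\zeta,v)+\bar e_k. \tag{16}$$

The condition on $\tau$ says that $K^2b/\ell\le\frac1{60}$. By Young's inequality and Lemma A.1,
$$\langle H_k,v'-\bar v_k\rangle\le\frac{K^2}{2\ell}\|H_k\|^2+\frac\ell2\rho^2+\bar D_k\le\frac{bQ_k+\|\bar\zeta_k\|^2/b}{60}+\frac\ell2\rho^2+\bar D_k. \tag{17}$$
Substituting (15)–(17) in (14), the term $\bar D_k$ cancels, and we obtain
$$\phi(\theta')-4\ell\delta_k^2+3\ell\rho^2-\|\bar\xi_k\|\rho\le\bar\phi_k+\mathcal R_k,$$
where
$$\mathcal R_k=\frac{bQ_k+\|\bar\zeta_k\|^2/b}{60}+\frac b2\big(\operatorname{Cov}_k(v,v)-\|\tilde v_k\|^2\big)+\operatorname{Cov}_k(\xi,\theta)+\operatorname{Cov}_k(\zeta,v)+\bar e_k.$$
Strong concavity in the definition of $\hat\theta_k$ gives $\phi(\theta')-4\ell\delta_k^2\ge\phi_k+\frac72\ell\delta_k^2$. Moreover $\|\bar\xi_k\|\rho\le\ell\rho^2+\|\bar\xi_k\|^2/(4\ell)$ and $P_k\le2\delta_k^2+2\rho^2$. Hence
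$$\tfrac32\ell\delta_k^2+\ell P_k\le\bar\phi_k-\phi_k+\frac{\|\bar\xi_k\|^2}{4\ell}+\mathcal R_k. \tag{18}$$
This inequality no longer involves $v'$, so no measurable selection is needed.

**Step 3: summation.** We apply $\mathsf S$ to (18). First,
$$\mathsf S[\bar\phi-\phi]=2C-\mathbb E\phi_T\le2C,\qquad\mathsf S[\bar e]\le N_v/2.$$
By (12), the second term of $\mathcal R$ has a nonpositive sum. By (11), (12) and Young's inequality,
$$\mathsf S[\operatorname{Cov}(\xi,\theta)]\le\tfrac\ell2\mathsf S[P]+4N_\theta,\qquad\mathsf S[\operatorname{Cov}(\zeta,v)]\le\tfrac b{60}\mathsf S[Q]+15N_v.$$
Using (11) for the two remaining noise terms, we get
$$\tfrac32\ell\,\mathsf S[\delta^2]+\tfrac\ell2\mathsf S[P]\le2C+\tfrac b{30}\mathsf S[Q]+6N_\theta+\big(15+\tfrac12+\tfrac1{60}\big)N_v.$$
By (13), $\frac b{30}\mathsf S[Q]\le\frac\ell2\mathsf S[P]+\frac1{10}(C+N_v)$. Thus
$$\tfrac32\ell\,\mathsf S[\delta^2]\le3C+6N_\theta+16N_v.$$
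Since $\|\mathcal G(\theta_k)\|=8\ell\delta_k$ and $s_k=8\ell p\alpha_k$, the left side is at least $\frac3{16}\sum_{k<T}p\alpha_k\mathbb E\|\mathcal G(\theta_k)\|^2$. Multiplying by $\frac{16}3$ gives (4). ∎

### A.3 Proofs of the corollaries

**Corollary 3.2.** Since $\eta_k$ is proportional to $\alpha_k$, the right side of (4) is bounded in $T$. Hence $\sum_k\alpha_k\|\mathcal G(\theta_k)\|^2<\infty$ almost surely. We work on this event and let $\varepsilon_k\to0$ be the tail of the series from index $k$.

For any fixed $k_0$, we have $\min_{t<k}\|\mathcal G(\theta_t)\|^2\sum_{t=k_0}^{k-1}\alpha_t\le\varepsilon_{k_0}$. Letting $k\to\infty$ and then $k_0\to\infty$ gives the rate, because $\sum_t\alpha_t=\infty$.

For the last iterate we argue as Bertsekas and Tsitsiklis (2000). The map $\mathcal G$ is $18\ell$-Lipschitz and $\|\theta_{t+1}-\theta_t\|\le G\alpha_t$. If $\|\mathcal G(\theta_k)\|\ge2\epsilon$, then $\|\mathcal G(\theta_t)\|\ge\epsilon$ for all $t\geq k$ such that $\sum_{i=k}^{t-1}\alpha_i\le\epsilon/(18\ell G)$. This forces $\varepsilon_k\ge\epsilon^3/(18\ell G)$, which holds for only finitely many $k$. So $\mathcal G(\theta_k)\to0$. At a limit point $\theta$ we have $\mathcal G(\theta)=0$, that is, $\hat\theta=\theta$ and $0\in\partial\phi(\theta)$. ∎

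**Corollary 3.3.** The parameters give $\tau=480K^2$, and $\epsilon\le G\le K$ gives $p\alpha\le1/(32\ell)$. The condition $p\ge p_*$ is equivalent to $G^2\alpha\le6\eta$. By (4), the average of $\mathbb E\|\mathcal G(\theta_k)\|^2$ is at most
$$\frac{16C}{p\alpha T}+3072\,\ell\eta\le\frac{\epsilon^2}3+\frac{2\epsilon^2}3.$$
The bound on $T$ follows from $p\alpha\ge\eta/(960K^2)$. The expected number of descent steps is $pT$, and $\alpha=6\eta/G^2$ when $p=p_*$. ∎

**Corollary 4.1.** The second derivative of $\operatorname{smin}$ in a direction $x$ is $-\operatorname{Var}_w(x)/\lambda\ge-\|x\|_\infty^2/\lambda$. Since the costs are $G$-Lipschitz and $\ell$-smooth,
$$F(\theta',v)\ge F(\theta,v)+\langle g(\theta,v),\theta'-\theta\rangle-\tfrac L2\|\theta'-\theta\|^2.$$
So $F(\cdot,v)+\frac L2\|\cdot\|^2$ is convex for every $v$, and hence so is $\phi+\frac L2\|\cdot\|^2$. As $\phi-\frac L2\|\cdot\|^2$ is concave, $\phi$ is $L$-smooth. The assumptions remain true with $L$ in place of $\ell$, and then (2) gives $\|\nabla\phi\|\le\frac98\|\mathcal G\|$. We conclude by Cor. 3.3. ∎

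## B Structure of the semi-dual objective: proof of Lemma A.1

Let $\Gamma(\theta,v)=\phi(\theta)-F(\theta,v)\ge0$ be the dual gap, which is convex in $v$. For $t\ge0$, let $B_t\ge0$ be the slack in (3) with base point $(\theta_t,v_t)$ and target $(\theta',v')$. Then
$$D_t=\Gamma(\theta_t,v_t)+B_t-\Gamma(\theta',v')\quad(t\ge0),\qquad D_{-1}\ge C\ge\Gamma(\theta_{-1},v_{-1}). \tag{19}$$
The function $F(\theta,\cdot)$ is invariant under the addition of constants, and it tends to $-\infty$ as $\max_j v_j-\min_j v_j\to\infty$. It therefore attains its maximum.

### B.1 The general setting

We show that the sublevel sets of the gap move at a bounded speed, whatever the curvature of $F$.

**Lemma B.1.** For all $\theta,\theta',v$, there exists $r\in\mathbb R^n$ such that
$$\Gamma(\theta',v+r)\le\Gamma(\theta,v),\qquad\|r\|^2\le\tfrac13n^3G^2\|\theta'-\theta\|^2.$$

*Proof.* Let $v^*$ maximize $F(\theta',\cdot)$. Put $a=v^*-v$ and $\delta=G\|\theta'-\theta\|$, and relabel the indices so that $a_1\le\dots\le a_n$. Define $r$ by
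$$r_{i+1}-r_i=\min\{a_{i+1}-a_i,\,2\delta\},\qquad\sum_ir_i=0.$$
Then
$$\|r\|^2=\frac1n\sum_{i<j}(r_j-r_i)^2\le\frac{4\delta^2}n\sum_{i<j}(j-i)^2=\frac{(n^3-n)\delta^2}3.$$
The vector $e=a-r$ is nondecreasing. If $e_j>e_i$, some increment between $i$ and $j$ was truncated, so $r_j-r_i\ge2\delta$.

Fix $z$, and let $x=c(\theta,z)-v$ and $x'=c(\theta',z)-v^*$. We claim that
$$\operatorname{smin}(x-e)+\operatorname{smin}(x'+e)\ge\operatorname{smin}(x)+\operatorname{smin}(x'). \tag{20}$$
The right side equals $-\lambda\log\sum_{i,j}\nu_i\nu_j\exp(-(x_i+x'_j)/\lambda)$ if $\lambda>0$, and $\min_{i,j}(x_i+x_j')$ if $\lambda=0$. The left side has the same form, with the same terms for $i=j$.

For $i<j$, the numbers $X=x_i+x_j'$ and $Y=x_j+x_i'$ carry equal weights. On the left side they become $X+(e_j-e_i)$ and $Y-(e_j-e_i)$. Nothing changes if $e_i=e_j$. Otherwise, since $\|c(\theta,z)-c(\theta',z)\|_\infty\le\delta$,
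$$Y-X\ge a_j-a_i-2\delta\ge e_j-e_i>0.$$
The two new numbers thus lie in $[X,Y]$ and have sum $X+Y$. Their minimum is at least $X$, and by convexity their contribution to the sum of exponentials does not increase. This proves (20).

Now $x-e=c(\theta,z)-(v^*-r)$ and $x'+e=c(\theta',z)-(v+r)$. Taking expectations in (20) and adding $\langle\nu,v+v^*\rangle$ gives
$$F(\theta,v^*-r)+F(\theta',v+r)\ge F(\theta,v)+\phi(\theta').$$
The result follows because $F(\theta,v^*-r)\le\phi(\theta)$. ∎

*Proof of Lemma A.1 in the general setting.* For $-1\le t<k$, let $r_t$ be given by Lemma B.1 for $(\theta_t,\theta',v_t)$. Set $v'=\bar v_k+\bar r_k$, so that $\|v'-\bar v_k\|^2\le K^2\rho^2$. By convexity,
$$\Gamma(\theta',v')\le\mathsf A_k\Gamma(\theta',v_t+r_t)\le\mathsf A_k\Gamma(\theta_t,v_t).$$
By (19), this gives $\bar D_k\ge0$. ∎

### B.2 The log-concave setting

In this section $\lesssim$ hides absolute constants. We write $u_{\theta,v}(z)=\operatorname{smin}(c(\theta,z)-v)$. For $v\in\mathcal V$ we have $\|v\|_\infty\le C$, so $u_{\theta,v}$ takes values in $[-C,2C]$.

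**Optimal plans.** Let $v^*$ maximize $F(\theta,\cdot)$ and let $u^*=u_{\theta,v^*}$. The first-order condition at $v^*$ provides a coupling $\pi^*\in\Pi(\gamma,\nu)$ with the following standard property.

- If $\lambda>0$, its density with respect to $\gamma\otimes\nu$ is $\exp((u^*(z)+v_j^*-c_j(\theta,z))/\lambda)$. In particular $e^{-v_j^*/\lambda}=\mathbb E_\gamma\, e^{(u^*-c_j)/\lambda}$.
- If $\lambda=0$, then $u^*(z)+v_j^*=c_j(\theta,z)$ for $\pi^*$-almost every $(z,j)$. In particular, every $j$ minimizes $c_j(\theta,z)-v_j^*$ for some $z$.

In both cases $|v_i^*-v_j^*|\le C$. After subtracting a constant, $v^*\in\mathcal V$.

**Lemma B.2.** Let $(\theta,v),(\theta',v')\in\mathbb R^d\times\mathcal V$ have midpoint $(\theta^\circ,v^\circ)$, and put
$$J=F(\theta^\circ,v^\circ)-\tfrac12F(\theta,v)-\tfrac12F(\theta',v')+\tfrac\ell8\|\theta'-\theta\|^2.$$
Then $\operatorname{Var}_\gamma(u_{\theta',v'}-u_{\theta,v})\lesssim M\big(J+\ell\|\theta'-\theta\|^2\big)$.

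*Proof.* Write $u,u',u^\circ$ for the three potentials. Put
$$\psi=u^\circ-\tfrac12(u+u'),\qquad f=\tfrac12(u'-u),\qquad\varepsilon=\tfrac\ell8\|\theta'-\theta\|^2,\qquad\kappa=\tfrac1{3M}.$$
Concavity of $u_{\theta,v}(z)-\frac\ell2\|\theta\|^2$ in $(\theta,v)$ gives $\psi+\varepsilon\ge0$. We also have $\mathbb E_\gamma[\psi+\varepsilon]=J$.

Since $\kappa\beta\le1/R^2$, the function
$$\Psi(\theta,v,z)=\kappa\big(u_{\theta,v}(z)-\tfrac\ell2\|\theta\|^2\big)-U(z)-\|z\|^2/(2R^2)$$
is jointly concave. Prékopa's theorem (1973) states that marginals of log-concave functions are log-concave. Hence $(\theta,v)\mapsto\log\int_{\mathcal Z}e^\Psi\,dz$ is concave.

Let $\tilde\gamma$ be the probability measure proportional to $e^{\kappa(u+u')/2-W}\gamma$. The exponent has oscillation at most $2$, so $e^{-2}\le d\tilde\gamma/d\gamma\le e^2$. Midpoint concavity reads
$$\kappa\varepsilon+\log\mathbb E_{\tilde\gamma}e^{\kappa\psi}\ge\tfrac12\log\big(\mathbb E_{\tilde\gamma}e^{\kappa f}\ \mathbb E_{\tilde\gamma}e^{-\kappa f}\big). \tag{21}$$

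For independent $z,z'\sim\tilde\gamma$, the product on the right equals $\mathbb E\cosh(\kappa(f(z)-f(z')))$, which is at least $1+\kappa^2\operatorname{Var}_{\tilde\gamma}f$. Since $\kappa|f|\le\frac12$, the right side of (21) is at least $\frac14\kappa^2\operatorname{Var}_{\tilde\gamma}f$.

Since $\kappa\psi\le1$, we have $e^{\kappa\psi}\le1+2\kappa\max(\psi,0)\le1+2\kappa(\psi+\varepsilon)$. So the left side of (21) is at most $\kappa\varepsilon+2e^2\kappa J$. We conclude with $\operatorname{Var}_\gamma f\le e^2\operatorname{Var}_{\tilde\gamma}f$. ∎

**Lemma B.3.** Let $v\in\mathcal V$, and let $v'\in\mathcal V$ maximize $F(\theta',\cdot)$. Let $B$ be the slack in (3) with base point $(\theta,v)$ and target $(\theta',v')$. Then
$$\operatorname{Var}_\nu(v'-v)\lesssim M\big(\Gamma(\theta,v)+B+\ell\|\theta'-\theta\|^2\big)=:E.$$

*Proof.* Let $v^*\in\mathcal V$ maximize $F(\theta,\cdot)$. Write $u=u_{\theta,v}$, $u^*=u_{\theta,v^*}$, $u'=u_{\theta',v'}$ and $\Gamma=\Gamma(\theta,v)$. Let $\pi^*$ and $\pi'$ be the plans attached to $(\theta,v^*)$ and $(\theta',v')$.

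*Potentials on $\mathcal Z$.* For the pair $(\theta,v),(\theta,v^*)$, we have $J\le\Gamma/2$. For the pair $(\theta,v),(\theta',v')$, applying (3) with the midpoint as target gives $J\le B/2$. By Lemma B.2, $u^*-u$ and $u'-u$ have variance $\lesssim E$ under $\gamma$. The same then holds for $u'-u^*$.

*From $v$ to $v^*$.* Let $X(z,j)=(u^*-u)(z)+v_j^*-v_j$. Then $X\le5C$ and $\mathbb E_{\pi^*}X=\Gamma$.

If $\lambda=0$, then $X=c_j-v_j-u\ge0$ holds $\pi^*$-almost surely, so $\mathbb E_{\pi^*}X^2\le5C\Gamma$.

If $\lambda>0$, then $\mathbb E_{\pi^*}e^{-X/\lambda}=1$ by the definition of $u$. We use the inequality $e^{-x}-1+x\ge x^2/(2+\max(x,0))$. For $x\le0$ it follows from Taylor's formula, and for $x\ge0$ it is equivalent to $\tanh(x/2)\le x/2$. It gives
$$\Gamma=\lambda\,\mathbb E_{\pi^*}\big[e^{-X/\lambda}-1+X/\lambda\big]\ge\frac{\mathbb E_{\pi^*}X^2}{2\lambda+5C}.$$
In both cases, $\operatorname{Var}_\nu(v^*-v)\le2\,\mathbb E_{\pi^*}X^2+2\operatorname{Var}_\gamma(u^*-u)\lesssim E$.

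*From $v^*$ to $v'$.* Let $Y(z,j)=c_j(\theta',z)-c_j(\theta,z)-(u'-u^*)(z)$. We claim that, for each $j$,
$$\mathbb E_{\pi'}[Y\mid j]\le v_j'-v_j^*\le\mathbb E_{\pi^*}[Y\mid j].$$
By symmetry it suffices to prove the upper bound. If $\lambda=0$, it follows from $v_j'\le c_j(\theta',z)-u'(z)$ and the property of $\pi^*$. If $\lambda>0$, it follows from $e^{-(v_j'-v_j^*)/\lambda}=\mathbb E_{\pi^*}[e^{-Y/\lambda}\mid j]$ and Jensen's inequality.

Let $a=\mathbb E_\gamma[u'-u^*]$ and $Z=|u'-u^*-a|$. The claim gives
$$|v_j'-v_j^*+a|\le G\|\theta'-\theta\|+\mathbb E_{\pi^*}[Z\mid j]+\mathbb E_{\pi'}[Z\mid j].$$
We square and average over $j\sim\nu$. Both plans have marginals $\gamma$ and $\nu$, and $G^2\le2\ell M$, so
$$\operatorname{Var}_\nu(v'-v^*)\le3G^2\|\theta'-\theta\|^2+6\operatorname{Var}_\gamma(u'-u^*)\lesssim E.$$
Together with the bound on $\operatorname{Var}_\nu(v^*-v)$, this proves the lemma. ∎

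*Proof of Lemma A.1 in the log-concave setting.* Let $v'\in\mathcal V$ maximize $F(\theta',\cdot)$, so that $\Gamma(\theta',v')=0$. A vector $x$ with zero sum satisfies $\|x\|^2\le\operatorname{Var}_\nu(x)/\min_j\nu_j$. By Lemma B.3 and (19), for $t\ge0$,
$$\|v'-v_t\|^2\lesssim\frac M{\min_j\nu_j}\big(D_t+\ell\|\theta'-\theta_t\|^2\big).$$
This also holds for $t=-1$, since $\|v'\|^2\le nC^2$ and $D_{-1}\ge C$. All the $D_t$ are nonnegative. Averaging over $t$ and using Jensen's inequality proves the lemma, for a large enough absolute constant $c_0$. ∎

## C Proofs of the negative results

### C.1 Proof of Theorem 3.4

Note that $\frac12\le\nu_1\le\frac23$ and that $m\nu_1$ is an integer. Let
$$q(\theta)=c_1(\theta)-c_2(\theta)=\sigma(\sin\theta-\cos\theta),\qquad\omega=v_1-v_2,\qquad x=q(\theta)-\omega.$$
On $[0,\pi/2]$ we have $\sigma\le q'\le\sqrt2\sigma$. The active index is $1$ if $x<0$ and $2$ if $x\ge0$.

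**Descent steps.** If $x<0$, the step maps $\theta$ to $\theta-\alpha_k\sigma\sin\theta$. If $x\ge0$, it maps $\theta$ to $\theta+\alpha_k\sigma\cos\theta$. Since $\alpha_k\sigma\le\frac1{20}$, the interval $[0,\pi/2]$ is invariant. A descent step thus never moves $x$ towards zero, and it changes $x$ by at most $\sqrt2\sigma^2\alpha_k\le\eta_k/3$.

**Ascent loops.** An ascent step of size $\eta$ adds $2\eta\nu_2$ to $x$ if $x<0$, and subtracts $2\eta\nu_1$ otherwise. It preserves the interval $I=[-2\eta\nu_1,2\eta\nu_2)$, which has length $2\eta$. If index $1$ is active in $N_1$ of the $m$ steps, the loop changes $x$ by $2\eta(N_1-m\nu_1)$, an integer multiple of $2\eta$. We deduce three facts.

1. A loop started in $I$ returns to its starting point.
2. A loop started at $x\in[-2\eta,-2\eta\nu_1)$ enters $I$ after one step, and so ends at $x+2\eta\ge0$.
3. A loop started at $x\ge0$ decreases $x$ until it is in $I$, and then stays in $I$. So it ends at $x-2\eta i\ge-2\eta\nu_1$, for an integer $i\ge0$.

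**A monotone quantity.** Let $\omega_k$ and $x_k=q(\theta_k)-\omega_k$ be the values at the end of the loop of round $k$. Define
$$L_k=\omega_k-2\eta_k\mathbf 1\{x_k<0\}.$$
We show by induction that $x_k\ge-2\eta_k\nu_1$ and that $L_k$ is nondecreasing. The first loop starts at $x=\sigma$, so fact 3 gives the bound for $k=0$.

If $x_k\ge0$, the next loop starts at some $x\ge0$. By fact 3, $\omega_{k+1}=\omega_k+2\eta_{k+1}i$ with $i\ge0$, and $i\ge1$ if $x_{k+1}<0$. Hence $L_{k+1}\ge\omega_k=L_k$.

If $x_k<0$, the next loop starts in $[-2\eta_k\nu_1-\eta_k/3,\,0)$. This interval is contained in $[-\frac53\eta_k,0)\subseteq[-2\eta_{k+1},0)$, so fact 1 or fact 2 applies. Under fact 1, $\omega_{k+1}=\omega_k$ and $x_{k+1}<0$. Under fact 2, $\omega_{k+1}=\omega_k-2\eta_{k+1}$ and $x_{k+1}\ge0$. Either way, $L_{k+1}=\omega_k-2\eta_{k+1}\ge L_k$.

In all cases $x_{k+1}\ge-2\eta_{k+1}\nu_1$, which completes the induction. In particular $q(\theta_k)=\omega_k+x_k\ge L_k$.

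**Conclusion.** Up to and including the first round $k_1$ with $x_{k_1}<0$, if there is one, we have $\theta_k=\pi/2$ and $q(\theta_k)=\sigma$. At that round $\omega_{k_1}>\sigma$, so $L_{k_1}>\sigma-2\eta_0$. Therefore $q(\theta_k)\ge\sigma-2\eta_0\ge\sigma/2$ for all $k$.

The bound on $|\theta_k-\theta_0|$ follows from $q'\ge\sigma$. On $[0,\pi/2]$ we have $\phi'=\sigma(\nu_1\sin\theta-\nu_2\cos\theta)\ge q/2$, so $\phi'(\theta_k)\ge\sigma/4$. Since $\phi$ is $1$-smooth and $\ell=1$, (2) gives $|\mathcal G(\theta_k)|\ge2\sigma/9$. ∎

### C.2 Proof of Proposition 3.5

Let $N=n-1$, and let $z=(i,t)$ be uniform on $\{1,\dots,N\}\times[-1,1]$. Set $\nu_1=\nu_n=\frac1{2N}$, and $\nu_j=\frac1N$ otherwise. For $\varepsilon\in(0,\frac12]$ to be chosen, let $a(\theta)=1+\varepsilon(1-\cos\theta)$ and
$$c_i=a(\theta)+\tfrac12(\sin\theta+t),\qquad c_{i+1}=a(\theta)-\tfrac12(\sin\theta+t),\qquad c_j=a(\theta)+n\quad(j\ne i,i+1).$$
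Assumption 2.1 holds with $\ell=G=1$ and $C=n+2$.

Define $\mathsf D:\mathbb R^n\to\mathbb R^N$ by $(\mathsf Dv)_i=v_i-v_{i+1}$, and let $x=(\sin\theta)\mathbf 1-\mathsf Dv$. Keeping only the indices $i$ and $i+1$ in the minimum gives
$$F(\theta,v)\le a(\theta)-\frac1{2N}\sum_{i=1}^N\mathbb E_t|x_i+t|\le a(\theta)-\frac14.$$
The first inequality is an equality when $\max_jv_j-\min_jv_j\le n$, and both are equalities when $x=0$. Hence $\phi=a-\frac14$. The point $\theta=0$ is a nondegenerate global minimizer, with optimal potential $v=0$.

Near $(0,0)$ we have $F=a(\theta)-\frac14-\|x\|^2/(4N)$. The linearization of (6) is therefore
$$\dot\theta=-\varepsilon\theta+\frac{\langle\mathbf 1,x\rangle}{2N},\qquad\dot v=\frac\tau{2N}\mathsf D^\top x,\qquad x=\theta\mathbf 1-\mathsf Dv.$$

Let $\Lambda=\mathsf D\mathsf D^\top$. This is the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Since $(\Lambda^{-1}\mathbf 1)_i=i(n-i)/2$,
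$$\langle\mathbf 1,(\tau\Lambda)^{-1}\mathbf 1\rangle=\frac{n^3-n}{12\tau}>1.$$
We may thus pick $\mu>0$ so small that
$$\varepsilon:=\mu\big(\langle\mathbf 1,(2N\mu I+\tau\Lambda)^{-1}\mathbf 1\rangle-1\big)\in(0,\tfrac12].$$
Take $\theta=1$, $x=2N\mu(2N\mu I+\tau\Lambda)^{-1}\mathbf 1$ and $v=\tau\mathsf D^\top x/(2N\mu)$. Then $x=\theta\mathbf 1-\mathsf Dv$, $\dot\theta=\mu\theta$ and $\dot v=\mu v$. So the linearization has the positive eigenvalue $\mu$. ∎
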